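# Exact no-arbitrage constraints for spline call-option price surfaces: the degrees that admit a conic program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fengler and Hin (2015) estimate the call-option price surface by a tensor-product B-spline of degree $p_1$ in the strike and $p_2$ in the maturity. They exclude arbitrage by linear conditions on the control net, which are sufficient but in general not necessary. We determine when the exact no-arbitrage set is the feasible set of a finite conic program. For any knots, a semidefinite formulation exists if and only if $\min(p_1,p_2)=1$, or $p_1\le3$ and $p_2\le2$. For all other degrees, bicubic splines included, no formulation exists even if one adds exponential cones, power cones, or any o-minimally definable cones of dimension at most seven. The bound seven is sharp for two pairs of degrees, and the dimension required is asymptotic to $p_1p_2$ as both degrees grow. The results concern exact formulations, not iterative approximation.

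*JEL classification:* C14, C61, G13

*Keywords:* B-splines; Conic programming; No-arbitrage constraints; Nonnegative polynomials; Shape-constrained regression

## 1. Introduction

A fitted call-option price surface must be convex in the strike and nondecreasing in the maturity. These are infinitely many inequalities, whereas a solver accepts finitely many constraints. For a single expiry date, this difficulty has been resolved. A cubic spline is convex exactly when its second derivative is nonnegative at the knots (Fengler, 2009). In higher degrees, convexity is equivalent to a semidefinite constraint; see Nesterov (2000), Monteiro et al. (2008) and Papp and Alizadeh (2014).

For the entire surface, Fengler and Hin (2015) use a tensor-product (TP) B-spline. Their consistency result concerns least squares over all arbitrage-free splines. Their quadratic program runs over the subset of splines whose control net is free of arbitrage. For bilinear splines the two sets coincide, and the conditions are those of Carr and Madan (2005) and Davis and Hobson (2007). Recent work with smooth TP splines continues to use sufficient conditions; see Gueye (2026).

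In this paper, we ask whether this gap can be closed. For which degrees can the exact estimator be written as a finite conic program, with any number of auxiliary variables? We answer the question for all degrees and knots. When semidefinite constraints do not suffice, we also bound the smallest dimension $\kappa$ of the additional cones that are needed. Table 1 gives the outcome for the nine pairs of degrees in the simulations of Fengler and Hin. Their empirical application uses $(5,3)$. Since the exponential and power cones have dimension three, five of the nine estimators cannot be formulated exactly with the cones of standard solvers.

**Table 1.** Exact formulations of the no-arbitrage set.

| | $p_2=1$ | $p_2=2$ | $p_2=3$ |
|---|---|---|---|
| $p_1=3$ | second-order cone | second-order cone | $8\le\kappa\le12$ |
| $p_1=4$ | semidefinite, order 3 | $\kappa=8$ | $\kappa=15$ |
| $p_1=5$ | semidefinite, order 3 | $8\le\kappa\le12$ | $15\le\kappa\le18$ |

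The closest earlier work is in real algebraic geometry. Scheiderer (2018) gave the first convex semialgebraic sets without a semidefinite formulation. In two variables, his obstruction rests on a polynomial that is nonnegative on the plane but is not a sum of squares. Such a polynomial has degree at least four in each variable, so it reaches no entry of Table 1. Bodirsky et al. (2022) characterized the sparse cones of nonnegative polynomials that have a semidefinite formulation and settled the copositive cone; see also Nishijima (2026). Averkov (2019) and Saunderson (2020) give lower bounds for formulations in which all cones are small. Here the semidefinite blocks may have any order.

Our main step concerns polynomials of even bidegree, at least two in each variable, that are nonnegative on a square. Their cone cannot be assembled from semidefinite cones and definable cones of smaller dimension, with one exception: for biquadratics, exactly one dimension can be saved. Even biquadratics therefore have no semidefinite formulation on a square. This contrasts with biquadratics on the plane (Calderón, 1973) and with quadratics on a square (Anstreicher and Burer, 2010).

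Three ideas in the proof have precedents. Converting a formulation into certificates of nonnegativity follows Gouveia et al. (2013), Scheiderer (2018) and Fawzi (2021). Reducing to certificates built from fractional powers is the idea of Bodirsky et al. (2022). We obtain it by a direct limit, which also covers cones that are not semidefinite. The divisibility step is modeled on the treatment of the Horn form by Powers and Reznick (2021).

Section 2 introduces the no-arbitrage set and conic formulations. Section 3 contains the classification, Section 4 draws consequences for estimation, and Section 5 concludes. The longer proofs are in the Appendix.

## 2. The set of arbitrage-free splines

### 2.1. Overview and notation

Let $x\in[\underline x,\bar x]$ be forward moneyness and $y\in[\underline y,\bar y]$ time-to-maturity. Fix degrees $p_1,p_2\ge1$ and two knot sequences with simple interior knots. The knots divide the rectangle into *cells*. As in Fengler and Hin (2015), $\mathcal S^C$ is the set of TP splines $s$ such that

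$$0\le s\le1,\quad -1\le s_x\le0,\quad s\text{ is convex in }x,\quad s\text{ is nondecreasing in }y. \tag{1}$$

The exact estimator minimizes a least squares criterion, possibly with a ridge penalty, over $\mathcal S^C$. Condition (1) is equivalent to the following.

- **(N1)** $s_{xx}\ge0$ on every cell. If $p_1=1$, the jumps of $s_x$ at the interior strike knots are nonnegative instead.
- **(N2)** $s_y\ge0$ on every cell.
- **(N3)** $s_x(\underline x,\cdot)\ge-1$, $s_x(\bar x,\cdot)\le0$, $s(\bar x,\underline y)\ge0$ and $s(\underline x,\bar y)\le1$.

Let $\mathcal P_{d_1,d_2}$ be the cone of polynomials of bidegree at most $(d_1,d_2)$ that are nonnegative on $[0,1]^2$. Its dimension is $(d_1+1)(d_2+1)$. For $p_1\ge2$, conditions (N1) and (N2) require membership in $\mathcal P_{p_1-2,p_2}$ and $\mathcal P_{p_1,p_2-1}$ on each rescaled cell.

### 2.2. Conic formulations

A *lift* of a convex set $C$ is a representation

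$$C=\pi\big((K_1\times\dots\times K_m)\cap L\big),$$

with closed convex cones $K_i$, an affine subspace $L$ and an affine map $\pi$. It expresses optimization over $C$ as a finite conic program. The lift is *semidefinite* if each $K_i$ is a cone of positive semidefinite matrices. Matrices of order one give linear constraints, and matrices of order two give second-order cone constraints.

To admit further cones, fix an o-minimal expansion of the real field, and call a set *definable* if it is definable there with parameters. The real exponential field is an example (Wilkie, 1996). It covers all semialgebraic cones, the exponential cone and the power cones. We use three facts from van den Dries (1998):

- A definable family of nonempty sets has a definable selection.
- A bounded definable function of one variable has one-sided limits, also at infinity.
- A definable function on an open set is continuous somewhere.

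Let $\kappa(C)$ be the least $k$ such that $C$ has a lift in which each cone is either semidefinite, of any order, or definable of dimension at most $k$. Thus $\kappa(C)=0$ means that a semidefinite lift exists. Affine images and preimages do not increase $\kappa$. For a finite sum or intersection, $\kappa$ is at most the largest value among the terms.

### 2.3. Two families of polynomial surfaces

Let $(u,v)\in[0,1]^2$ be the rescaled coordinates of the rectangle, and fix $0<\delta<\min\{1/4,(\bar x-\underline x)/3\}$. For a polynomial $f$, put

$$s_f=\tfrac12+\delta(u^2-3u)+\int_0^v f(u,t)\,dt, \tag{2}$$

$$\tilde s_f=\tfrac12+\delta(v-u)+\int_0^u(u-t)f(t,v)\,dt. \tag{3}$$

If $f$ has bounded degree and small enough coefficients, then $s_f$ satisfies (N1) and (N3) strictly, and $\tilde s_f$ satisfies (N2) and (N3) strictly. In both cases, the remaining condition says that $f\ge0$ on the square.

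## 3. Exact no-arbitrage constraints

### 3.1. Low degrees

Call $(p_1,p_2)$ *low* if $\min(p_1,p_2)=1$, or if $p_1\le3$ and $p_2\le2$. These cases reduce to known univariate results.

**Proposition 3.1.** *If $(p_1,p_2)$ is low, then $\mathcal S^C$ has a semidefinite lift with matrices of order at most $\lfloor\max(p_1,p_2)/2\rfloor+1$. Their number is linear in the number of cells. No smaller order suffices.*

**Proof.** Put $d=\max(p_1,p_2)$. On each cell, every polynomial in (N1) and (N2) is affine in at least one variable. It is therefore nonnegative exactly when it is nonnegative on the corresponding pair of opposite edges. Hence (N1)–(N3) amount to the nonnegativity on $[0,1]$ of a bounded number of univariate polynomials per cell, each of degree at most $d$.

By the Markov–Lukács theorem, such a polynomial is nonnegative exactly when it equals $\sigma_0+t(1-t)\sigma_1$ for even $d$, or $t\sigma_0+(1-t)\sigma_1$ for odd $d$. Here the $\sigma_i$ are sums of squares with Gram matrices of order at most $\lfloor d/2\rfloor+1$. This gives the lift.

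For the lower bound, let $f$ range over univariate polynomials of degree at most $d$. Use (2) with $f=f(u)$ if $p_1\ge2$, and the surface $\frac12+\delta v-uf(v)$ if $p_1=1$. The polynomials that give a member of $\mathcal S^C$ form a compact set, which generates the cone of polynomials nonnegative on $[0,1]$. Homogenizing a lift of that set gives a lift of the cone with the same largest order. By Averkov (2019), this cone has no semidefinite lift with matrices of order at most $\lfloor d/2\rfloor$. ■

In low degrees, arbitrage thus needs to be checked only along the knot lines. Linear constraints are exact only for $p_1=p_2=1$. The pair $(3,2)$ yields a second-order cone program, and both $s_{xx}$ and $s_y$ are then continuous.

### 3.2. Nonnegative polynomials on a cell

For integers $a,b\ge1$, define

$$n(a,b)=\begin{cases}8,&a=b=1,\\(2a+1)(2b+1),&\text{otherwise.}\end{cases}$$

**Theorem 3.2.** *Let $C\subseteq\mathcal P_{2a,2b}$ be convex. Suppose that $C$ contains a positive multiple of every member of $\mathcal P_{2a,2b}$ that is strictly positive on the closed square. Then $\kappa(C)\ge n(a,b)$. For $a=b=1$, the hypothesis is needed only for polynomials of total degree at most three.*

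**Proof.** See Appendix A. ■

For biquadratics, the obstruction is the family

$$(x+y-1)^2+\varepsilon\,xy(x+y-1)+\varepsilon^2$$

together with its dilates towards a corner of the square. It is of order $\varepsilon^2$ on the segment $x+y=1$, but its cubic part is of order $\varepsilon$. The proof shows that a lift would force the first quantity to control the second.

The next result explains the exceptional value $n(1,1)=8$.

**Proposition 3.3.** *Every member of $\mathcal P_{2,2}$ is a sum of squares of bilinear polynomials plus four members of $\mathcal P_{2,2}$, each of which vanishes at a corner of the square.*

**Proof.** See Appendix B. ■

The members of $\mathcal P_{2,2}$ that vanish at a given corner form a semialgebraic cone of dimension eight. In all other cases, the cone $\mathcal P_{2a,2b}$ itself has dimension $n(a,b)$. Consequently,

$$\kappa(\mathcal P_{2a,2b})=n(a,b)\qquad\text{for all }a,b\ge1. \tag{4}$$

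### 3.3. The remaining degrees

**Theorem 3.4.** *Suppose that $(p_1,p_2)$ is not low. Then there are $a,b\ge1$ such that, componentwise,*

$$(2a,2b)\le(p_1,p_2-1)\quad\text{or}\quad(2a,2b)\le(p_1-2,p_2). \tag{5}$$

*For all such $a,b$, all knots, and every convex set $Q$ with $\operatorname{int}\mathcal S^C\subseteq Q\subseteq\mathcal S^C$,*

$$\kappa(Q)\ge n(a,b)\ge8.$$

*Moreover, $\kappa(\mathcal S^C)\le\max\{(p_1+1)p_2,\ (p_1-1)(p_2+1)\}$, and $\kappa(\mathcal S^C)=8$ for the degrees $(4,2)$ and $(2,3)$.*

**Proof.** A pair that is not low dominates $(2,3)$ or $(4,2)$, so (5) holds with $a=b=1$.

Under the first inequality in (5), let $C$ consist of the polynomials $f$ of bidegree at most $(2a,2b)$ with $s_f\in Q$. Under the second, use $\tilde s_f$. Then $C\subseteq\mathcal P_{2a,2b}$ is an affine preimage of $Q$. If $f$ is strictly positive, a small multiple of $f$ gives a surface that satisfies (N1)–(N3) strictly. This surface is interior to $\mathcal S^C$, so Theorem 3.2 applies to $C$.

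For the upper bound, impose (N1) and (N2) by one cone each per cell, and treat (N3) as in Proposition 3.1. For $(4,2)$ and $(2,3)$, one of the two cell conditions reduces to univariate ones. The other is membership in $\mathcal P_{2,2}$, to which (4) applies. ■

For $p_1\ge2$ and $p_2\ge3$, the lower bound is at least $p_1(p_2-1)-1$. Hence $\kappa(\mathcal S^C)/(p_1p_2)\to1$ as $\min(p_1,p_2)\to\infty$. An exact formulation then needs a cone of nearly the dimension of an entire polynomial piece.

## 4. Implications for estimation

### 4.1. Fixed sufficient conditions

**Corollary 4.1.** *Fix the knots and degrees that are not low. Let $Q\subseteq\mathcal S^C$ be nonempty with $\kappa(Q)\le7$. Then a nonempty open subset of $\mathcal S^C$ lies outside the closure of $Q$. An estimator with values in $Q$ is inconsistent whenever the true surface belongs to this subset.*

**Proof.** By Theorem 3.4, some interior point of $\mathcal S^C$ is not in $Q$. The convex set $Q$ lies in a closed half-space whose boundary passes through that point. Take the interior points of $\mathcal S^C$ outside this half-space. ■

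Refining the control net, or replacing it by sums of squares of a fixed degree, can enlarge the feasible set. For these degrees, it always leaves out some surfaces that satisfy every no-arbitrage inequality strictly.

### 4.2. Martingale boundary conditions

One may also require each slice to come from a distribution on $[0,\bar x]$ with mean one. For $\underline x=0$, let $\mathcal S^M$ consist of the $s\in\mathcal S^C$ with

$$s(0,y)=1,\qquad s_x(0,y)=-1,\qquad s(\bar x,y)=s_x(\bar x,y)=0. \tag{6}$$

These equations exclude the surfaces (2) and (3), but under mild conditions on the knots the classification survives. Denote the Greville sites in the strike direction by $\xi_0^*,\dots,\xi_q^*$.

**Proposition 4.2.** *Suppose that there are at least seven strike intervals and that $\xi_1^*<1<\xi_{q-1}^*$. Then $\kappa(\mathcal S^M)=0$ for low degrees, and $\kappa(\mathcal S^M)\ge n(a,b)$ whenever (5) holds.*

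**Proof.** See Appendix C. ■

### 4.3. Other series estimators

**Corollary 4.3.** *Let $V$ be a finite-dimensional space of continuous functions on the rectangle, and let $V^C$ be the set of its members that satisfy (1). If $V$ contains all polynomials of total degree at most four, then $\kappa(V^C)\ge8$. If $V$ consists of $C^1$ piecewise cubics on a triangulation, then $\kappa(V^C)=0$.*

**Proof.** For $f$ of total degree three, the surface (2) has total degree at most four. The first claim thus follows from the last sentence of Theorem 3.2.

In the second case, $s_{xx}$ is affine on each triangle, and $s_y$ is a quadratic form in the three barycentric coordinates. Such a form is nonnegative on the triangle exactly when its matrix is the sum of a positive semidefinite matrix and an entrywise nonnegative one (Diananda, 1962). Condition (N3) is univariate. ■

Three is therefore the highest total degree of polynomial reproduction that is compatible with exact constraints in a standard conic solver, whatever the basis.

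## 5. Concluding remarks

The exact arbitrage-free TP spline estimator is a semidefinite program precisely in low degrees. In all other degrees, a formulation with the standard cones must either exclude some arbitrage-free splines or admit some arbitrage. This supports the use of sufficient conditions such as those on the control net. It also singles out the degrees $(3,2)$, and cubic splines on triangulations, for applications that need exact constraints and a surface that is differentiable in maturity.

The results do not limit cutting-plane methods or sequences of programs of growing size. When a derivative has odd degree in one variable, our bounds on $\kappa$ need not meet. In particular, the exact values for $(3,3)$ and $(5,3)$ remain open.

## Appendix A. Proof of Theorem 3.2

By symmetry, assume $a\ge b$. Write $(x,y)$ for the coordinates of the square, and put $\Omega=(0,\infty)^2$.

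### A.1. Test polynomials

If $a=b=1$, set

$$\ell=x+y-1,\qquad N(h)=\limsup_{t\to\infty}|h(t,t)|/t^3.$$

If $a\ge2$, set $N(h)=\limsup_{t\to\infty}|h(1,t)|/t^{2b-1}$ and

$$\ell=-1+\sum_{\substack{i\le a,\ j<b\\(i,j)\ne(0,0)}}c_{ij}x^iy^j+y^b(x-1)^2\sum_{i\le a-2}c_{ib}x^i. \tag{7}$$

We choose the $c_{ij}>1$ so that $\ell$ is irreducible over $\mathbb C$ and $\ell^2$ contains all $(2a+1)(2b+1)$ monomials. A generic choice has both properties. Indeed, the multiples of the polynomials (7) fill an open subset of the space $\mathcal L$ of polynomials of bidegree at most $(a,b)$ whose $y^b$-coefficient is divisible by $(x-1)^2$. Since $\mathcal L$ contains $1$, $x$ and $(x-1)^2y$, its generic member is irreducible by Bertini's theorem. Every monomial of bidegree at most $(2a,2b)$ occurs in a product of two members of the form $(x-1)^2x^iy^j$. By polarization, it occurs in the square of a generic member.

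In both cases, the part of the closed quadrant where $\ell\le0$ is the region under the graph of a function $\gamma$ on an interval $[0,x_0]$. This function is analytic near $[0,x_0]$, is positive on $[0,x_0)$, and has a simple zero at $x_0$. The sign of $\ell$ changes across the graph. For (7), these facts hold because $\ell(x,0)$ increases through a simple root $x_0<1$ and $\ell_y>0$ for $0\le x\le x_0$.

Let $M$ be the maximum of $x^{2a}y^{2b}$ on that region. For $\varepsilon>0$, put

$$f_\varepsilon=\ell^2+\varepsilon x^ay^b\ell+M\varepsilon^2.$$

This polynomial is strictly positive on the closed quadrant. That is clear where $\ell\ge0$, and follows by completing the square elsewhere. Let $\mathcal F$ be the set of all dilates $f_\varepsilon(\sigma x,\tau y)$ with $\varepsilon,\sigma,\tau>0$. Each has a positive multiple in $C$.

Let $\Gamma$ be the graph of $\gamma$ over $[x_0/3,2x_0/3]$, and let $m(h)$ be the average of $h(x,\gamma(x))$ over this interval. For a constant $c>0$,

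$$m(f_\varepsilon)=M\varepsilon^2,\qquad N(f_\varepsilon)=c\,\varepsilon,\qquad N(\ell^2)=0. \tag{8}$$

### A.2. From a lift to certificates

Suppose that $\kappa(C)<n(a,b)$, and take a corresponding lift $C=\pi(K\cap L)$. Replace the product cone $K$ by its smallest face containing $K\cap L$, and work in the span of that face. The factors keep their types, their dimensions do not increase, and $L$ now meets the interior of $K$.

For $z\in D=(0,1)^2$, the affine function $\zeta\mapsto\pi(\zeta)(z)$ is nonnegative on $K\cap L$. Conic duality gives $A(z)\in K^*$ and $A_0(z)\ge0$ such that

$$\pi(\zeta)(z)=A_0(z)+\sum_i\langle A_i(z),\zeta_i\rangle\qquad(\zeta\in L).$$

Choose them definably in $z$, and extend them by zero to $\Omega$. For a semidefinite factor and $\zeta\in K$, the summand is the sum of the squared entries of $A_i(z)^{1/2}\zeta_i^{1/2}$. Let $U$ be spanned by $A_0^{1/2}$ and the entries of these matrices $A_i^{1/2}$. For every other factor, let $W_i$ be spanned by the coordinates of $A_i$.

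These are finite-dimensional spaces of definable functions, and $\dim W_i<n(a,b)$. Every $f\in\mathcal F$ has a certificate

$$f\,\mathbf 1_D=\sum_k g_k^2+\sum_iw_i,\qquad g_k\in U,\quad w_i\in W_i,\quad w_i\ge0. \tag{9}$$

At most $\dim U$ squares are needed.

### A.3. Invariance under dilations

Put $\omega=(1+x)^a(1+y)^b$. Use the norm $\sup|g|/\omega$ for $U$ and the norm $\sup|w|/\omega^2$ for the $W_i$. Every term in (9) lies between $0$ and $f$, so we may restrict each space to its elements of finite norm.

Let $T_tg(x,y)=g(tx,y)$. For $0<t<1$, choose an Auerbach basis of $T_tU$, that is, a basis of unit vectors whose coordinate functionals have norm one. The choice can be made definable in $t$. Each basis function then has a definable pointwise limit as $t\downarrow0$. Let $U'$ be the span of these limits, so that $\dim U'\le\dim U$.

A norm-bounded sequence $g_j\in T_{t_j}U$ with $t_j\to0$ has bounded coordinates. It therefore has a subsequence that converges pointwise to a member of $U'$. Conversely, every member of $U'$ is the limit of such a sequence. Since $T_\sigma$ is a bounded operator and $T_\sigma T_t=T_{\sigma t}$, this description shows that $U'$ is invariant under all $T_\sigma$. Construct $W_i'$ in the same way.

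For $f\in\mathcal F$, apply $T_t$ to a certificate of $T_{1/t}f$. The resulting terms are bounded by $f$. Along a subsequence, they converge to a certificate (9) in $U'$ and $W_i'$ with $D=(0,\infty)\times(0,1)$. Now repeat the construction in $y$. Invariance in $x$ is retained, because the two kinds of dilation commute.

We may thus assume that (9) holds with $D=\Omega$ and that all spaces are invariant under both dilations. On each space, the dilations form a representation of the group $(0,\infty)^2$. Its matrix entries are definable, since coordinates can be recovered from finitely many point evaluations. The representation is continuous somewhere, hence everywhere, and so equals $\exp(E_1\log\sigma+E_2\log\tau)$ with commuting matrices $E_1,E_2$.

It follows that the spaces are stable under $x\partial_x$ and $y\partial_y$. Evaluation at $(1,1)$ shows that their members are *power-log sums*: finite linear combinations of functions $x^\alpha y^\beta(\log x)^j(\log y)^k$ with $\alpha,\beta\in\mathbb C$.

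### A.4. Functions that vanish on the arc

**Lemma A.1.** *A power-log sum that vanishes on $\Gamma$ is $\ell$ times a power-log sum.*

**Proof.** Write it as

$$h=\sum_{\nu,j,k}x^{\alpha_\nu}y^{\beta_\nu}(\log x)^j(\log y)^kR_{\nu jk}(x,y),$$

where the $R_{\nu jk}$ are Laurent polynomials and the pairs $(\alpha_\nu,\beta_\nu)$ are distinct modulo $\mathbb Z^2$. Continue the identity $h(x,\gamma(x))=0$ analytically $r_1$ times around $0$ and $r_2$ times around $x_0$. This adds $2\pi ir_1$ to $\log x$ and $2\pi ir_2$ to $\log y$.

At a fixed point of $\Gamma$, we obtain a vanishing sum of distinct characters of $(r_1,r_2)\in\mathbb Z^2$ with polynomial coefficients. Each coefficient must be zero, so every $R_{\nu jk}$ vanishes on $\Gamma$. Since $\ell$ is irreducible, it divides them all. ■

**Lemma A.2.** *Let $e\in\{1,2\}$ and let $h$ be a power-log sum. If $\ell^eh$ is definable and bounded by a multiple of $\omega^e$, then $h$ is constant.*

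**Proof.** For all but finitely many $y$, the polynomial $\ell(\cdot,y)$ has degree $a$ and does not vanish at zero. Then $h(\cdot,y)$ is bounded on $(0,\infty)$. A bounded exponential polynomial on the real line is a trigonometric sum, so $h(\cdot,y)$ is a trigonometric sum in $\log x$. By definability it has a limit at infinity, and hence it is constant. Thus $h_x=0$, and likewise $h_y=0$. ■

Consequently, any $g\in U$ that vanishes on $\Gamma$ is a constant multiple of $\ell$. If a nonnegative $w\in W_i$ vanishes on $\Gamma$, then so does $w/\ell$, because $\ell$ changes sign. Such a $w$ is therefore a constant multiple of $\ell^2$.

### A.5. Conclusion

We claim that there is a constant $M'$ such that

$$N(h)\le M'\,m(h) \tag{10}$$

whenever $N(h)<\infty$ and $h$ is either the square of a member of $U$ or a nonnegative member of some $W_i$. In each space, we work on the subspace where the relevant limit superior is finite. Recall that, in finite dimension, a seminorm is bounded by a multiple of another if it vanishes on the kernel of the other.

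*Squares.* The seminorm $N(g^2)^{1/2}$ vanishes on $\mathbb R\ell$, which contains the kernel of $m(g^2)^{1/2}$. This gives (10).

*Spaces with $\ell^2\notin W_i$.* By Section A.4, $m$ is strictly positive on the compact set of nonnegative unit vectors. This gives (10).

*Spaces with $\ell^2\in W_i$.* By invariance, $W_i$ contains every monomial of $\ell^2$. For $a\ge2$, this contradicts $\dim W_i<n(a,b)$. Hence $a=b=1$, the space $W_i$ contains the six-dimensional space $\Pi$ of quadratics, and $\dim W_i\le7$.

Suppose that $w\in W_i\setminus\Pi$ vanishes on $\Gamma$. Then $W_i=\Pi+\mathbb Rw$ and $w=\ell h$. On $\Gamma$, the functions $xw_x=xh$ and $yw_y=yh$ agree with quadratics. Since $x+y=1$ there, their sum $h$ is a polynomial in $x$. Since $xh$ has degree at most two, $h$ agrees on $\Gamma$ with an affine function $h_0$. By the two lemmas, $w-\ell h_0\in\mathbb R\ell^2$, which contradicts $w\notin\Pi$. So the kernel of the seminorm $m(|w|)$ lies in $\Pi$, where $N$ vanishes. This gives (10).

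Finally, every term in a certificate of $f_\varepsilon$ is bounded by $f_\varepsilon$, so (10) applies to it. Summing and using (8) gives $c\,\varepsilon\le M'M\varepsilon^2$ for every $\varepsilon>0$, which is impossible. ■

## Appendix B. Proof of Proposition 3.3

The integral over the square is a norm on $\mathcal P_{2,2}$ that is additive there, so a finite sum of closed subcones is closed. It is thus enough to decompose a strictly positive $F(u,v)$.

Subtract the largest multiple of $u(1-u)v(1-v)$ that preserves nonnegativity. The subtracted term vanishes at the corners. The remainder $G$ vanishes, together with its gradient, at an interior point $(u_0,v_0)$. Put

$$X=\frac{(1-u_0)u}{u-u_0},\qquad Y=\frac{(1-v_0)v}{v-v_0}.$$

Expansion at $(u_0,v_0)$ gives $G=(u-u_0)^2(v-v_0)^2q(X,Y)$. Here $q$ has total degree at most two and is nonnegative on

$$H=\{X(X-1)\ge0,\ Y(Y-1)\ge0\}.$$

Conversely, every such $q$ gives a member of $\mathcal P_{2,2}$. Squares of affine functions give squares of bilinear polynomials, and the points of $\{0,1\}^2$ correspond to the corners. These quadratics form a closed pointed cone. It suffices to show that each of its extreme elements is a square or vanishes at a point of $\{0,1\}^2$.

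Let $q$ be extreme and of neither kind. If $q$ were nonnegative outside the strip $0<X<1$, the S-lemma (Pólik and Terlaky, 2007) would write it as a sum of squares plus a nonnegative multiple of $X(X-1)$. Extremality excludes this. Hence $\{q<0\}$ is contained neither in that strip nor in $0<Y<1$.

The quadratic part of $q$ is positive semidefinite. Suppose that it has a null direction. Some line in that direction has both ends in $H$, so $q$ is constant in that direction. Then $\{q<0\}$ is a union of parallel lines that miss $H$, and it lies in one of the strips. This has been excluded, so $\{q\le0\}$ is a solid ellipse whose interior misses $H$.

The ellipse avoids the four corners. Each contact with $H$ is therefore a tangency to one of the lines $X=0$, $X=1$, $Y=0$, $Y=1$, from the side of the corresponding strip. Three contacts would involve two parallel lines and confine the ellipse to a strip. So there are at most two.

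The quadratics that vanish at the contacts, together with their tangential derivatives, form a space of dimension at least $6-4=2$. Choose $\dot q$ in this space, not proportional to $q$. Near a contact, let $t$ be the tangential coordinate and $r\ge0$ the normal coordinate in $H$. Then $q\ge c(t^2+r)$ and $\dot q=O(t^2+r)$. On the rest of $H$, we have $q\ge c(1+X^2+Y^2)$, for some $c>0$. Hence $q\pm\eta\dot q\ge0$ on $H$ for small $\eta$, which contradicts extremality. ■

## Appendix C. Proof of Proposition 4.2

For low degrees, the claim follows from Proposition 3.1, because (6) is affine. Assume (5), write $p=p_1$, and let $B_0,\dots,B_q$ be the B-splines in the strike direction, with knots $0=\xi_0=\dots=\xi_p<\xi_{p+1}<\cdots$. On the fourth interval $I=[\xi_{p+3},\xi_{p+4}]$, the nonzero ones are those with $j\in J=\{3,\dots,p+3\}$. By assumption, $p+3\le q-3$. Adding multiples of $B_2,\dots,B_{q-2}$ preserves (6). Moreover, (6) and convexity imply (N3).

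Let $\mu$ be a probability vector on $\xi_1^*,\dots,\xi_{q-1}^*$ with mean one. Its support may be any subset that contains the two outer sites. Let $c_\mu$ be the spline whose $i$th coefficient is $\sum_j\mu_j(\xi_j^*-\xi_i^*)^+$. By the derivative formula (de Boor, 2001), $c_\mu$ satisfies (6) and $c_\mu''=\sum_j\mu_jM_j$. Here $M_j$ is a positive multiple of the B-spline with knots $\xi_{j+1},\dots,\xi_{j+p}$.

Let $f$ have bidegree at most $(2a,2b)$ and be strictly positive on $I\times[\underline y,\bar y]$. We construct $s\in\mathcal S^M$ for which $s_y$ or $s_{xx}$ is a positive multiple of $f$ on this strip.

*First inequality in (5).* Write $f=\sum_{j\in J}f_j(y)B_j(x)$ on the strip, and let $\phi$ be this sum on the whole rectangle. Put $\psi=B_2+\sum_{j=p+4}^{q-2}B_j$. This function vanishes on $I$, is positive on $(0,\bar x)\setminus I$, and has zeros of order exactly two at $0$ and $\bar x$. Since $\phi$ is positive near the strip and vanishes at least to second order at both ends, $\phi+r\psi\ge0$ for large $r$. Choose $\mu$ with full support, so that $c_\mu''$ is bounded away from zero. For small $\eta>0$,

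$$s=c_\mu+\eta\int_{\underline y}^y(\phi+r\psi)\,dt$$

belongs to $\mathcal S^M$, and $s_y=\eta f$ on the strip.

*Second inequality in (5).* Choose $\phi=\sum_{j\in J}F_j(y)B_j(x)$ with $\phi_{xx}=f$ on the strip. Let $\mu_j$ vanish exactly for $4\le j\le p+2$, and let $\nu$ be supported on the two outer sites. Then $c_\mu''$ and $c_\nu''$ vanish on $I$, and $c_\mu''>0$ off $I$. A convex function that is not affine lies strictly below its chord, so $c_\nu-c_\mu$ has positive coefficients for $2\le j\le q-2$. With $t=(y-\underline y)/(2(\bar y-\underline y))$, put

$$s=(1-t)c_\mu+t\,c_\nu+\eta\phi.$$

For small $\eta>0$, all coefficients of $s_y$ are nonnegative. Also $s_{xx}\ge c_\mu''/2+\eta\phi_{xx}\ge0$, because $\phi_{xx}$ is continuous and positive near the strip. Thus $s\in\mathcal S^M$, and $s_{xx}=\eta f$ on the strip.

In either case, let $C$ be the set of polynomials of bidegree at most $(2a,2b)$ that agree on the strip with the relevant derivative of a member of $\mathcal S^M$. Then $\kappa(C)\le\kappa(\mathcal S^M)$. After the strip is rescaled to the unit square, Theorem 3.2 applies to $C$. ■
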